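# The Fourth-Root Law: Test-Time Search with Outcome Verifiers under Budget and Latency Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that searches for a good chain of reasoning has three resources: verifier calls, sequential rounds, and the granularity of its feedback. We determine the trade-off between them on a depth-$n$ tree with independent Gaussian step rewards. With $B$ calls to a verifier that scores only complete solutions, the best expected score of any adaptive algorithm is $\Theta(\min\{n,\sqrt n\,B^{1/4}\})$. With step-level feedback it is $\Theta(\min\{n,\sqrt{nB}\})$. Reaching a fixed fraction of the optimum therefore takes $\Theta(n^2)$ calls and $\Theta(n^3)$ generated tokens with outcome feedback, against $\Theta(n)$ of each with step-level feedback. We also find the exact leading constants under a limit on rounds and near the optimum.

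## 1 Introduction

An autoregressive language model defines a tree whose edges are reasoning steps and whose leaves are complete solutions. Test-time search explores this tree with the help of a verifier (Snell et al., 2024). A **process verifier** scores individual steps, while an **outcome verifier** scores only finished solutions (Uesato et al., 2022; Lightman et al., 2023). Outcome feedback can be turned into step-level estimates by averaging over rollouts, as in Monte Carlo tree search (Kocsis and Szepesvári, 2006) and automatic step labelling (Wang et al., 2024). The cost is paid in **budget**, the number of verifier calls, and in **latency**, the number of sequential rounds.

The classical average-case model of search is a tree with independent random edge rewards (Karp and Pearl, 1983; Aldous, 1992). For Bernoulli rewards of mean below $1/2$, Pemantle (2009) proved that finding a path within $\varepsilon n$ of the optimum takes $n\exp(\Omega(\varepsilon^{-1/2}))$ queries. Gantert, Hu and Shi (2011) found the sharp exponent of the associated survival probability. Bérard and Gouéré (2010) proved the corresponding law for beam search, predicted by Brunet and Derrida (1997). Addario-Berry and Maillard (2020) and Legrand and Maillard (2024) treat Gaussian trees.

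The algorithms in this literature observe internal edges or nodes. For a fixed relative accuracy their cost is linear in $n$, so these results cannot detect an extra cost for seeing only leaves.

### 1.1 Observations on Search Design Trade-offs

- **Feedback vs. budget.** For offline learning under coverage assumptions, Jia, Rakhlin and Xie (2025) show that outcome and process supervision are statistically equivalent up to polynomial factors in the horizon. This does not determine the gap for search. Golowich, Moitra and Rohatgi (2026) prove a quadratic lower bound for a different task, sampling from an approximate prefix-counting oracle.

- **Budget vs. latency.** Best-of-$B$ sampling needs one round, but its gain grows only as $\sqrt{\log B}$. Faster growth requires building on earlier answers.

- **Latency vs. feedback.** More rounds allow decisions about shorter stretches of reasoning. A shorter stretch has less effect on the final score, so an outcome verifier needs more rollouts to assess it.

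### 1.2 Research Question

What is the best possible scaling law for search with an outcome verifier, and how much does a process verifier save?

Each outcome call carries information about all $n$ steps of a solution. An algorithm could reuse that information across depths, so the cost of estimating each step separately is not a lower bound. We know of no earlier superlinear lower bound for this search problem.

Section 2.3 gives matching bounds over all adaptive algorithms. The new tools are a fourth-moment bound on the posterior step rewards and a reduction that replaces many outcome calls by few process calls.

## 2 Methodology

### 2.1 Preliminaries

Fix an integer $b\ge2$ and put $\gamma=\sqrt{2\log b}$. Logarithms are natural. The constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $b$ unless indicated.

**Premise A1 (Scores add along a solution).** Each edge $e$ of the complete $b$-ary tree of depth $n$ has an independent reward $\xi_e\sim N(0,1)$. Children are numbered $0,\dots,b-1$. A node $v$ has depth $|v|$ and score $S(v)$, the sum of the rewards on its root path. The height $h(e)\in\{1,\dots,n\}$ is the number of edges from the top of $e$ to a leaf.

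**Premise A2 (Verifiers differ in what they return).** An outcome call names a leaf $v$ and returns $S(v)$ exactly. A process call names any node and returns every reward on its root path.

**Premise A3 (Calls and rounds are limited).** In each round, a randomized algorithm submits a batch of calls chosen using earlier answers. It finally outputs any leaf $\hat v$.

Let $G_{\rm out}(n,B,R)$ and $G_{\rm proc}(n,B,R)$ be the suprema of $\mathbb E S(\hat v)$ with at most $B$ calls and $R$ rounds. We omit $R$ when rounds are unlimited. The *token count* is the number of distinct edges on the paths of all calls, so a shared prefix is charged once.

We use three standard facts.

**(F1)** The maximum of $m$ centered Gaussians of variance at most $\sigma^2$ has expectation at most $\sigma\sqrt{2\log m}$. In particular, every algorithm has expected score at most $\gamma n$.

**(F2)** For $j\ge1$, $\mathbb E\max_{|v|=j}S(v)\ge\gamma j-C\log(j+1)$ (Addario-Berry and Reed, 2009).

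**(F3)** (Sudakov–Fernique.) If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\ge\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\ge\mathbb E\max Y_i$.

Given a slope $\theta>0$ and a downward path, let $W_j$ be the sum of its first $j$ rewards minus $\theta j$. Put $a=(\gamma^2-\theta^2)/2$, and let $Z$ be standard Brownian motion. For $F\ge0$, a Gaussian change of measure gives
$$b^k\,\mathbb E F(W_1,\dots,W_k)=e^{ak}\,\mathbb E\big[e^{-\theta Z_k}F(Z_1,\dots,Z_k)\big].\tag{1}$$
The same identity holds for continuous paths if each edge is interpolated by an independent Brownian bridge.

### 2.2 Formalism

#### 2.2.1 Lemma 1 (Outcome calls explain little variance)

Let $Q$ be a set of leaves whose root paths contain $T$ distinct edges. For an edge $e$, let $Y^e$ be the vector of reward sums from the top of $e$ to the leaves of $Q$ below it. Its covariance $\Sigma_e$ is invertible, because each leaf has its own last edge. Define
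$$c_Q(e)=\mathbf 1^\top\Sigma_e^{-1}\mathbf 1,$$
with $c_Q(e)=0$ if no leaf of $Q$ lies below $e$. This is the effective conductance from the top of $e$ to those leaves. Conductance also governs reconstruction on trees (Evans, Kenyon, Peres and Schulman, 2000).

**Lemma 1.**

1. *Given the scores of $Q$ and any rewards that are neither at nor below $e$, the variance of $\xi_e$ is at least $1-c_Q(e)$.*
2. *The quantity $c_Q(e)$ is nondecreasing in $Q$. It is at most $x/h(e)$ if $x$ leaves of $Q$ lie below $e$.*
3. *For every integer $1\le H\le n$,*
$$\sum_{e:\,h(e)\ge H}c_Q(e)^2\le2\min\{|Q|/H,\;T/H^2\}.\tag{2}$$

*Proof.* We have $\operatorname{Cov}(\xi_e,Y^e)=\mathbf 1$, so $\operatorname{Var}(\xi_e\mid Y^e)=1-c_Q(e)$. The observations in part 1 are functions of $Y^e$ and of rewards independent of $(\xi_e,Y^e)$. This proves part 1 and shows that $c_Q(e)\le1$.

If $h(e)=1$, then $c_Q(e)$ is the indicator that its leaf is in $Q$. Otherwise $\Sigma_e=\mathbf 1\mathbf 1^\top+\bigoplus_f\Sigma_f$, where $f$ ranges over the child edges. The Sherman–Morrison formula gives
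$$c_Q(e)=\frac{s}{1+s},\qquad s=\sum_f c_Q(f).\tag{3}$$
Monotonicity follows by induction on height.

Write $Y^e=A\xi$, using the $t(e)$ edges that occur in $Y^e$. Then $c_Q(e)=\min\{\|z\|^2:Az=\mathbf 1\}$. Taking every coordinate of $z$ equal to $1/h(e)$ gives
$$c_Q(e)\le t(e)/h(e)^2\le x/h(e).\tag{4}$$

Let $C_h=\sum_{h(e)=h}c_Q(e)$. By (3), $s-c_Q(e)=s^2/(1+s)\ge c_Q(e)^2$. Hence
$$\sum_{h(e)=h}c_Q(e)^2\le C_{h-1}-C_h\qquad(h\ge2).$$
Heights above $H$ contribute at most $C_H$ by telescoping. Height $H$ contributes at most $C_H$ because $c_Q\le1$. Finally, (4) gives $C_H\le\min\{|Q|/H,T/H^2\}$. ∎

#### 2.2.2 Lemma 2 (Adaptivity does not inflate posterior means)

Suppose linear functionals of $\xi$ are observed one at a time, each chosen from the past and independent randomness. By induction, the posterior is Gaussian and equals the posterior obtained by fixing the same functionals in advance. Lemma 1 therefore applies to the realized set of calls.

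The next lemma is a case of the Burkholder–Davis–Gundy inequality.

**Lemma 2.** *At a bounded stopping time, let $\xi_e$ have posterior mean $m_e$ and variance $1-V_e$. For $q\ge4$,*
$$\mathbb E|m_e|^q\le(2q)^q\,\mathbb E V_e^{q/2}.$$

*Proof.* Given the past and the next functional, the increment of the posterior mean is a centered Gaussian. Its variance is the decrease in posterior variance. Brownian interpolation therefore gives a continuous martingale $X$ that starts at zero, ends at $m_e$, and has total quadratic variation $V_e\le1$.

Itô's formula, Hölder's inequality and Doob's inequality give
$$\|m_e\|_q^q\le\frac{q^2}{2}\,\mathbb E\Big[\sup_t|X_t|^{q-2}V_e\Big]\le\frac{q^2}{2}\Big(\frac q{q-1}\Big)^{q-2}\|m_e\|_q^{q-2}\|V_e\|_{q/2}.$$
Since $(q/(q-1))^{q-2}\le3$, the claim follows. ∎

#### 2.2.3 Lemma 3 (Few process calls replace many outcome calls)

**Lemma 3.** *For every $\tau>0$ and $q\ge4$,*
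$$G_{\rm out}(n,B,R)\le G_{\rm proc}(n,2B/\tau,R)+Cq\sqrt{\tau n}\,(B/\tau^2)^{1/q}.$$

*Proof.* Fix an outcome algorithm. We enlarge its transcript by disclosing some edge rewards, which the algorithm ignores. The transcript also includes its random bits.

**Disclosure rule.** The *load* of an edge is the number of calls submitted so far whose leaves lie below it. A *boundary edge* is an undisclosed edge that starts at the root or has a disclosed parent edge.

In each round, after the batch is submitted, consider every current boundary edge of load at least $2\tau$. Disclose all edges at or below it that have load at least $\tau$. Do this one edge at a time, parents first. Then answer the batch.

The disclosed set is always closed under taking ancestors. At the end of each round, every undisclosed edge has load less than $2\tau$.

**Number of paths.** Suppose a boundary edge triggers disclosure at load $x\ge2\tau$. The newly disclosed subtree has at most $x/\tau$ terminal edges, so it is covered by that many root paths.

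The edge had load less than $\tau$ when it became a boundary edge. At least $x/2$ of its calls were therefore submitted in rounds that began with it on the boundary. Each call passes through at most one edge that is on the boundary at the start of its round. Summing over all triggers, we need at most $2B/\tau$ root paths.

**Splitting the score.** Let $m_e$ and $1-V_e$ be the posterior mean and variance of $\xi_e$ just before its disclosure. If it is never disclosed, take them at the end. With $\mathcal D$ the final disclosed set,
$$\mathbb E S(\hat v)=\mathbb E\sum_{e\text{ on }\hat v}m_e+\mathbb E\sum_{e\text{ on }\hat v,\ e\in\mathcal D}(\xi_e-m_e).\tag{5}$$
Here "on $\hat v$" means on the root path of $\hat v$.

**First sum.** Let $Q$ be the final set of called leaves. When $V_e$ is evaluated, nothing at or below $e$ has been disclosed, and fewer than $2\tau$ answered calls lie below it. By Lemma 1,
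$$V_e\le\min\{2\tau/h(e),\,c_Q(e)\}.$$
Lemma 2 and (2) now give
$$\mathbb E\sum_{h(e)\ge H}|m_e|^q\le(2q)^q\,(2\tau/H)^{q/2-2}\,\frac{2B}{H}.$$
The output path has at most $H$ edges with height in $[H,2H)$. By Hölder's and Jensen's inequalities, their expected contribution is at most
$$H^{1-1/q}\Big(\mathbb E\sum_{h(e)\ge H}|m_e|^q\Big)^{1/q}\le2q\sqrt{2\tau H}\,(B/\tau^2)^{1/q}.$$
Summing over powers of two $H\le n$ gives the error term in the lemma.

**Second sum.** We build a process algorithm for a tree with independent standard Gaussian rewards $\xi'$. It simulates the enlarged transcript, drawing each outcome answer from its conditional law given the simulated past.

When an edge with simulated posterior $N(m_e,\sigma_e^2)$ must be disclosed, it sets
$$\xi_e=m_e+\sigma_e^2\xi'_e+\sigma_e\sqrt{1-\sigma_e^2}\,g_e,$$
where $g_e$ is a fresh standard Gaussian. The variable $\xi'_e$ has not yet been used, so $\xi_e$ has the correct conditional law. The algorithm outputs the simulated leaf $\hat v$.

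All edges to be disclosed in a round are determined when the batch is submitted. One batch of process calls therefore supplies their values $\xi'_e$. The algorithm uses at most $2B/\tau$ calls in $R$ rounds.

Given the earlier transcript and $\xi_e$, Gaussian regression shows that $\xi'_e$ has mean $\xi_e-m_e$. The later transcript depends on $(\xi'_e,g_e)$ only through $\xi_e$, so this is also its mean given the final transcript. For an undisclosed edge that mean is zero.

The expected score of the process algorithm thus equals the second sum in (5). ∎

#### 2.2.4 Lemma 4 (Score bound for process search in few rounds)

**Lemma 4.** $G_{\rm proc}(n,B,R)\le\sqrt{2nR\log(1+3B/R)}$.

*Proof.* The *new portion* of a call is the part of its path that was unrevealed at the start of its round. Conditionally on the past, its rewards are independent standard Gaussians.

Fix $\theta>0$. Along a new portion, $e^{2\theta W_j}$ is a martingale, so $\mathbb P(\max_{j\ge0}W_j>x)\le e^{-2\theta x}$. Suppose round $r$ has $B_r$ calls. Integrating the union bound shows that the largest of their maxima has conditional expectation at most $\log(1+3B_r)/(2\theta)$.

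The edges of the output path first revealed in round $r$ form an initial part of one new portion from that round. Edges never revealed contribute zero in expectation. By concavity,
$$\mathbb E S(\hat v)\le\theta n+\frac{R\log(1+3B/R)}{2\theta}.$$
Optimizing over $\theta$ finishes the proof. ∎

#### 2.2.5 Lemma 5 (Score bound for process search near the optimum)

A nearly optimal path must contain many rare stretches. This idea is due to Aldous (1992) and Pemantle (2009). We need a version in which one call reveals a whole path.

**Lemma 5.** *Fix $\delta\in(0,1/2)$. For $w$ sufficiently large in terms of $b$ and $\delta$, set $\theta^2=\gamma^2-(1-2\delta)\pi^2/w^2$. Then, for all $n$ and $B$,*
$$G_{\rm proc}(n,B)\le\theta n+w+C_\delta w^4e^{-\theta w}(B+1).$$

*Proof.* **Staying in a strip.** Let $f(x)=\cos(\omega(x-w/2))$, where $\omega=(1-\delta/4)\pi/w$. This function is at least $c_\delta>0$ on $[0,w]$ and is nonnegative within distance $\delta w/8$ of that interval. For $x\in[0,w]$ and large $w$,
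$$\mathbb E\big[f(x+Z_1);\,x+Z_1\in[0,w]\big]\le e^{-\omega^2/2}f(x)+2e^{-\delta^2w^2/128}\le e^{-(1-\delta)\pi^2/(2w^2)}f(x).$$
By iteration, every interval $I$ of length $w$ satisfies
$$\mathbb P(Z_1,\dots,Z_{k-1}\in I)\le C_\delta e^{-(1-\delta)\pi^2k/(2w^2)}.\tag{6}$$

**Rare stretches.** Let $U_e$ be the Lebesgue measure of the set of $y\ge0$ for which some downward path starting with $e$, of some length $k$, satisfies
$$W_1,\dots,W_{k-1}\in(y,y+w],\qquad W_k>y+w.$$
Here $a=(1-2\delta)\pi^2/(2w^2)$. By (1) and (6),
$$\mathbb E U_e\le C_\delta\int_0^\infty e^{-\theta(y+w)}\,dy\sum_{k\ge1}e^{-\delta\pi^2k/(2w^2)}\le C_\delta w^2e^{-\theta w}.\tag{7}$$

Every downward path whose final $W$-value is $x$ satisfies
$$x\le w+\sum_{e\text{ on the path}}U_e.\tag{8}$$
To see this, take any $\ell\in[0,x-w)$ and the last index $j$ with $W_j\le\ell$. Then $y=\ell-W_j$ belongs to the set defining $U_e$ for the next edge. Integrating over $\ell$ gives (8).

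**Charging to calls.** Make the calls one at a time, and add a final call to $\hat v$. Put $k_0=\lceil w^2\rceil$. An edge is *early* if it is among the first $k_0$ edges of the new portion of a call.

Cut the output path into pieces according to the call that first revealed each edge. A piece is *long* if it has more than $k_0$ edges. Removing the long pieces leaves runs of early edges, and the number of runs is at most one more than the number of long pieces. Applying (8) to each run gives
$$S(\hat v)-\theta n\le w+\sum_{e\text{ early}}U_e+\sum_{\text{calls}}\ \sum_{j>k_0}(W_j+w)^+,$$
where $W$ in the last sum follows the new portion of the call.

When a call is chosen, everything at or below its early edges is unrevealed. Thus (7) applies conditionally to each of its at most $k_0$ early edges. Also,
$$\mathbb E(W_j+w)^+\le\theta^{-1}\mathbb Ee^{\theta(W_j+w)}=\theta^{-1}e^{\theta w-\theta^2j/2}.$$
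For large $w$, the sum of these terms over $j>k_0$ is at most $e^{-\theta w}$. Summing over the calls proves the lemma. ∎

#### 2.2.6 Lemma 6 (Rollouts that leave a subtree untouched)

**Lemma 6.** *Let $|v|\le d<n$. With $s$ nonadaptive outcome calls, one can compute an estimate $\hat S(v)$ whose error is a centered Gaussian of variance at most $2+n/s$. The error depends only on rewards below $v$. No call passes through child $1$ of a node at depth $d$.*

We call this a *probe* of $v$ with exit depth $d$.

*Proof.* Index the calls by $i=0,\dots,s-1$. Starting from $v$, call $i$ takes child $0$ when it leaves depth $d$. At all other steps it follows the successive base-$b$ digits of $i$, least significant first. Let $\hat S(v)$ be the average answer.

The variance of the error is the sum, over edges below $v$, of the squared fraction of calls using each edge. At the level of the $t$-th digit, each fraction is at most $b^{-t}+1/s$, and the fractions sum to one. The forced level contributes at most one. The total is at most $1+\sum_{t\ge1}b^{-t}+n/s\le2+n/s$. ∎

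#### 2.2.7 Lemma 7 (A good path exists above a barrier)

We use the standard second-moment method in a critical strip; see Kesten (1978) and Berestycki, Berestycki and Schweinsberg (2013).

**Lemma 7.** *For large $w$, put $\theta^2=\gamma^2-\pi^2/w^2$, $D=\lceil w^{11/4}\rceil$ and $\eta=w^{2/3}$. With probability at least $1-Ce^{-cw}$, a tree of depth $D$ has a root path with*
$$W_j\ge-w-\eta\quad(j\le D),\qquad W_D\ge-\eta.$$

*Proof.* Put $d=\lceil7\log_bw\rceil$ and $D'=D-d$. Interpolate the edges by Brownian bridges. In a tree of depth $D'$, let $X$ count the paths whose continuous $W$-process stays in $(1-w,1)$ and ends in $(-1,0)$.

Now $a=\pi^2/(2w^2)$. Brownian motion killed outside $(0,w)$ has transition density
$$\frac2w\sum_{i\ge1}e^{-i^2at}\sin\frac{i\pi x}{w}\sin\frac{i\pi y}{w}.$$
Its probability of surviving to time $t$ is therefore at most $Ce^{-at}$. At time $D'\gg w^2$, the first term dominates uniformly in $x$ and $y$, because $|\sin iu|\le i\sin u$ on $[0,\pi]$.

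By (1), it follows that $\mathbb EX\ge cw^{-3}$. From any point of the strip and for any remaining length $t$, the expected number of admissible continuations is at most $e^{at}\cdot e^{2\theta}\cdot Ce^{-at}\le C$.

Grouping pairs of paths by their branching depth gives $\mathbb EX^2\le(1+CD')\mathbb EX$. Hence
$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge cw^{-6}.$$

Apply this to the $b^d\ge w^7$ independent subtrees at depth $d$. One of them succeeds except with probability $e^{-cw}$. All rewards in the first $d$ levels exceed $-\sqrt w$, except with probability $Ce^{-cw}$. Those levels then lower $W$ by at most $d(\sqrt w+\theta)\le\eta-1$. ∎

### 2.3 The Fourth-Root Theorem (Optimal Trade-offs)

**Theorem.**

**(a) Budget.** *For all integers $n,B\ge1$,*
$$\boxed{\;G_{\rm out}(n,B)=\Theta\big(\min\{n,\sqrt n\,B^{1/4}\}\big),\qquad G_{\rm proc}(n,B)=\Theta\big(\min\{n,\sqrt{nB}\}\big).\;}$$
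*With expected token count at most $T$, where $T\ge n$, the optimal expected score under outcome feedback is $\Theta(\min\{n,(nT)^{1/4}\})$.*

**(b) Latency.** *For all integers $n,R\ge1$ and real $M\ge1$, both $G_{\rm out}(n,MR^2,R)$ and $G_{\rm proc}(n,MR,R)$ equal*
$$\min\big\{\gamma n,\sqrt{2nR\log M}\big\}+O(\sqrt{nR}).$$

**(c) Near-optimality.** *As $N\to\infty$, both the lower and the upper limit of $G_{\rm out}(n,Nn^2)/n$ as $n\to\infty$ equal*
$$\gamma\Big(1-\frac{\pi^2+o(1)}{2\log^2N}\Big).$$

*Proof.*

**Impossibility in (a).** Consider an outcome algorithm with expected token count at most $T$. We may assume it never repeats a call. Let $m_e$ be the final posterior means, so that $\mathbb ES(\hat v)=\mathbb E\sum_{e\text{ on }\hat v}m_e$.

Lemmas 1 and 2 give
$$\mathbb E\sum_{h(e)\ge H}m_e^4\le CT/H^2.$$
By Hölder's and Jensen's inequalities, the output edges with height in $[H,2H)$ contribute at most
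$$CH^{3/4}(T/H^2)^{1/4}=C(HT)^{1/4}.$$
Summing over powers of two $H\le n$ yields $\mathbb ES(\hat v)\le C(nT)^{1/4}$.

An algorithm with $B$ calls uses at most $nB$ tokens, which gives the bound $C\sqrt n\,B^{1/4}$. For process calls, apply Lemma 4 with $R=B$. The cap $\gamma n$ is (F1).

**Block search.** The algorithms for (a) and (b) use finite lookahead, in the spirit of Karp and Pearl (1983) and Addario-Berry and Maillard (2020).

Given an integer $1\le J\le n/2$, let $k=\lfloor n/J\rfloor-1\ge n/(3J)$. In each of $J$ rounds:

1. Take a fixed set of candidates $k$ levels below the current node.
2. Probe each candidate with $s$ calls, using its own depth as exit depth.
3. Move to child $1$ of the candidate with the largest estimate.

Finish along any fixed path. By Lemma 6, the edge to child $1$ and everything below it are untouched. Each block therefore starts in a fresh tree, and the connecting edges and the final path contribute zero in expectation. With process feedback, one exact call replaces each probe.

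**Achievability in (a).** Use two candidates with edge-disjoint paths from the current node. Their score difference is $\Delta\sim N(0,2k)$. The difference $E$ of their errors is an independent centered Gaussian of variance at most $2(2+n/s)$. The expected gain per block is
$$\tfrac12\mathbb E[\Delta\operatorname{sign}(\Delta+E)]\ge\frac{k}{\sqrt{\pi(k+2+n/s)}}.$$
With $s=J$, the total gain is at least $c\sqrt{nJ}$.

For $n,B\ge2$, take $J=\lfloor\min\{n/2,\sqrt{B/2}\}\rfloor$ with outcome calls and $J=\lfloor\min\{n/2,B/2\}\rfloor$ with process calls.

If $n=1$ or $B=1$, call one leaf and keep it if its score is positive. Otherwise output an edge-disjoint leaf. This gains $\sqrt{n/(2\pi)}$. For the token statement, take $B=\lfloor T/n\rfloor$.

**Impossibility in (b).** The process bound follows from Lemma 4. For outcome calls, put $q=4+\log M$ and $\tau=R/q^2$. Lemmas 3 and 4 give
$$G_{\rm out}(n,MR^2,R)\le\sqrt{2nR\log(1+6Mq^2)}+C\sqrt{nR}\,(Mq^4)^{1/q}.$$
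We have $(Mq^4)^{1/q}\le C$ and $\sqrt{\log(1+6Mq^2)}\le\sqrt{\log M}+C$. Together with (F1), this proves the bound.

**Achievability in (b).** Put $q=\lceil4+\log M\rceil$. If $n<2R$ or $M<bq$, the main term is $O(\sqrt{nR})$ and there is nothing to prove. Otherwise run block search with
$$J=R,\qquad s=Rq,\qquad j=\min\{k,\lfloor\log_b(M/q)\rfloor\}.$$
Use the $b^j$ candidates that make every possible choice in the first $j$ steps and then take child $0$. This costs at most $MR^2$ outcome calls or $MR$ process calls.

If two candidates share exactly $i<j$ edges of the block, their score difference has variance $2(k-i)\ge(k/j)\cdot2(j-i)$. By (F3) and (F2), the best candidate gains in expectation at least
$$\sqrt{k/j}\,\big(\gamma j-C\log(j+1)\big)\ge\gamma\sqrt{kj}-C\sqrt k.$$

Selecting by estimates loses at most twice the largest absolute error. Since $\log(2b^j)\le C\min\{k,q\}$, (F1) bounds the expected loss by
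$$2\sqrt{2(2+n/s)\log(2b^j)}\le C\sqrt{n/R}.$$
The total gain is therefore at least $R\gamma\sqrt{kj}-C\sqrt{nR}$.

If $j=k$, then $R\gamma\sqrt{kj}\ge\gamma(n-2R)$. If $j<k$, then
$$\gamma\sqrt j\ge\sqrt{2\log M}-C,\qquad \sqrt{kj}\ge\sqrt{nj/R}-2.$$
Since $R\le\sqrt{nR}$, both cases give the claim.

**Impossibility in (c).** Apply Lemma 3 with $q=4+\log N$ and $\tau=n/q^8$:
$$G_{\rm out}(n,Nn^2)\le G_{\rm proc}(n,2Nq^8n)+Cn/q^3.$$
Now apply Lemma 5 with $w=(1+\delta)(\log N)/\gamma$. As $\theta w=\gamma w-o(1)$, we have $w^4e^{-\theta w}Nq^8=o(\log^{-2}N)$. Hence
$$\limsup_{n\to\infty}\frac{G_{\rm out}(n,Nn^2)}n\le\gamma-\frac{1-2\delta}{(1+\delta)^2}\cdot\frac{\pi^2\gamma}{2\log^2N}+o(\log^{-2}N).$$
This holds for every $\delta\in(0,1/2)$, which gives the required bound.

**Achievability in (c).** Define $w$ by $\gamma w+w^{4/5}=\log N$, and take $\theta,D,\eta$ from Lemma 7. We run $\lfloor n/(D+1)\rfloor$ epochs and then follow a fixed path.

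An epoch starts at a node $u$ with a fresh subtree. Its probes use $s=n$ calls and exit depth $|u|+D$, so their errors have variance at most $3$. For $v$ below $u$, write
$$W(v)=S(v)-S(u)-\theta(|v|-|u|),$$
and define $\hat W(v)$ in the same way from the probe estimates.

Probe and retain $u$. Then proceed level by level for $D$ levels, probing the children of retained nodes and retaining those with $\hat W\ge-w-3\eta$. At the last level, choose the retained node with the largest estimate.

If no node is retained at some level, or more than $N$ probes would be needed, stop and choose a fixed node $D$ levels below $u$. In either case, move to child $1$ of the chosen node. Its subtree is fresh by Lemma 6. All epochs together use at most $Nn^2$ calls.

To analyse an epoch, consider only nodes at most $D$ levels below $u$. Let $\mathcal A$ be the set of those with $W\ge-w-5\eta$, and let $\mathcal A^+$ consist of $\mathcal A$ and its children. By (1),
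$$\mathbb E|\mathcal A^+|\le(b+1)(D+1)e^{aD+\theta(w+5\eta)}\le e^{\gamma w+Cw^{3/4}}.$$
Membership of $v$ in $\mathcal A^+$ depends only on rewards above $v$, so it is independent of the probe error at $v$. Consider three events:

- $|\mathcal A^+|\le N$. By Markov's inequality, this fails with probability at most $e^{-w^{4/5}/2}$ for large $w$.
- Every node of $\mathcal A^+$ has probe error at most $\eta$ in absolute value. This fails with probability at most $2e^{-\eta^2/6}\,\mathbb E|\mathcal A^+|\le e^{-cw^{4/3}}$.
- The path of Lemma 7 exists below $u$. This fails with probability at most $Ce^{-cw}$.

Suppose all three hold. By induction on depth, every probed node lies in $\mathcal A^+$ and satisfies $|\hat W-W|\le2\eta$, and every retained node lies in $\mathcal A$. The probe limit is thus respected. The path of Lemma 7 is retained throughout, so the chosen node has $W\ge-5\eta$.

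The maximum of $|W|$ over the last level has $L^2$ norm $O(D)$. By Cauchy–Schwarz, the failure event costs $o(1)$ in expectation. Each epoch therefore gains at least $\theta D-5\eta-o(1)$ over $D+1$ levels.

Since $\eta/D=o(w^{-2})$ and $w\sim(\log N)/\gamma$,
$$\liminf_{n\to\infty}\frac{G_{\rm out}(n,Nn^2)}n\ge\theta-o(w^{-2})=\gamma-\frac{(\pi^2+o(1))\gamma}{2\log^2N}.\qquad∎$$

### 2.4 Discussion

The theorem separates three designs. Each law below holds until the score becomes linear in $n$.

1. **Parallel search.** In one round, either verifier gives $\sqrt{2n\log B}+O(\sqrt n)$. Process feedback does not improve the leading term.

2. **Sequential search with an outcome verifier.** The score grows as $\sqrt n\,B^{1/4}$. Comparing two continuations at a time attains this rate in $O(\sqrt B)$ rounds. Backtracking, reuse of rollouts and additional rounds improve it by at most a constant factor.

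3. **Sequential search with a process verifier.** The score grows as $\sqrt{nB}$, and $G_{\rm out}(n,B^2)=\Theta(G_{\rm proc}(n,B))$. The saving in calls is exactly quadratic.

Part (b) interpolates between these designs. With $R$ rounds, $R$ times as many outcome calls buy the same score as process calls, up to $O(\sqrt{nR})$.

Part (c) gives the cost of a nearly optimal path under outcome feedback. Taking $n\to\infty$ and then $\varepsilon\to0$, an expected score of $(1-\varepsilon)\gamma n$ requires, and can be reached with,
$$n^2\exp\Big(\frac{\pi+o(1)}{\sqrt{2\varepsilon}}\Big)$$
calls. Parts (a) and (c) together show that every fixed fraction in $(0,1)$ of the optimum costs $\Theta(n^2)$ calls and $\Theta(n^3)$ tokens. With process feedback, exhaustive lookahead over blocks of constant length reaches the same fraction with $O(n)$ calls and tokens, by (F2).

### 2.5 Limitations

**Reward distribution.** The impossibility proofs use Gaussian posteriors. We do not prove them for Bernoulli rewards or for the scores of a particular language model.

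**Verifier noise.** The algorithms assume exact scores. The impossibility bounds also hold if the verifier returns a function of the leaf score and independent noise, such as a pass/fail label, because an exact call can simulate that answer.

**Constants and limits.** Part (a) does not identify its leading constant. Part (b) identifies it when $M\to\infty$ and $R=o(n)$. Part (c) takes $n\to\infty$ before $N\to\infty$.

### 2.6 Future Work

The main remaining question is whether the exponent $1/4$ holds for every nondegenerate, finitely supported reward distribution. It is also open whether $G_{\rm out}(n,B)/(\sqrt n\,B^{1/4})$ converges in the range $1\ll B\ll n^2$.
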